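# A SHORT CONVERGENCE PROOF FOR THE RANDOMIZED PRIMAL-DUAL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Dang and Lan that a primal-dual method updating one random dual block per iteration converges at the rate $O(1/N)$. The extrapolation is moved into the center of the proximal term, and the whole primal-dual interaction then comes from expanding one square. The proof needs a weaker stepsize condition than the original theorem and allows any starting point. Adding one term gives an $O(1/N^2)$ rate when the dual function is strongly convex.

**Keywords.** Saddle Point Optimization, Randomized Primal-Dual Methods, Block Coordinate Descent, Proximal Mapping

## 1. Introduction

The subject of this paper is the bilinear saddle point problem

$$
\min_{x\in X}\max_{y\in Y}\ \{\mathcal L(x,y):=G(x)+\langle Ax,y\rangle-J(y)\},\tag{1.1}
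$$

whose dual part splits into $p$ blocks:

$$
Y=Y_1\times\cdots\times Y_p,\qquad J(y)=\sum_{i=1}^pJ_i(y_i),\qquad A=[A_1;\dots;A_p].
$$

The sets $X\subseteq\mathbb R^m$ and $Y_i\subseteq\mathbb R^{n_i}$ are nonempty, closed and convex. The functions $G:X\to\mathbb R$ and $J_i:Y_i\to\mathbb R$ are convex and lower semicontinuous. Vector norms are Euclidean and $\|A\|$ is the operator norm.

Dang and Lan [5] randomized the method of Chambolle and Pock [3] so that each iteration changes only one block of $y$. Their main result [5, Theorem 3.4], later revised as [6, Theorem 3], bounds the expected gap function by $O(1/N)$. Both proofs apply the dual optimality condition at the extrapolated primal point and then correct for the extrapolation. They split the bilinear terms over sampled and unsampled blocks and introduce zero-mean error sequences. At every iteration they also use Young's inequality to bound a product of the primal and dual increments.

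Related methods were studied by Zhang and Xiao [14] under strong convexity and by Gao, Xu and Zhang [8] for linear constraints. Yazdandoost Hamedani et al. [13] extend the method to non-bilinear couplings, using an auxiliary update of all blocks and a potential containing both increments. For methods with dual extrapolation [2], the papers [1, 12] bound the stronger expected duality gap. The recent analysis [12] likewise uses auxiliary full updates and estimates products of increments.

Our proof treats the dual update as a proximal step for the actual primal iterate, taken from a shifted center. The dual increment $y^{t+1}-y^t$ then never appears, so there is no product of increments to estimate. Nor do we need block projection matrices, auxiliary full updates or error sequences. Randomness enters through one inequality with two cases, and one square accounts for both the general iteration and the last one.

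The ingredients have precedents. Proximal steps at shifted points underlie the analysis of Point-SAGA [7, 4]. Averaging over whether a block is sampled is standard in coordinate descent [10, 14]. Splitting the gap into two regrets whose movement terms cancel comes from optimistic learning in games [9, 11]. Our contribution is the proof obtained by combining these ideas, which we have not seen for this method. The algorithm, its averaging weights and the rates are due to Dang and Lan.

Section 2 recalls the method, and Section 3 proves the main theorem. Section 4 treats strongly convex $J$, and Section 5 concludes.

## 2. The Randomized Primal-Dual Method

Fix $N\ge2$, positive parameters $\gamma_t,\theta_t,\tau_t,\eta_t$, and weights $q_t\ge0$ with $S:=\sum_{t=1}^{N-1}q_t>0$. Write

$$
z^t=(x^t,y^t),\qquad d^t=x^t-x^{t-1},\qquad a_t=\frac{q_t}{\eta_t},\qquad b_t=\frac{\gamma_t}{\tau_t},
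$$

and set $a_0=b_0=\theta_0=0$.

**Algorithm 1** (Dang and Lan). Choose $z^1\in X\times Y$ and put $x^0=x^1$. For $t=1,\dots,N-1$:

1. Draw $i_t$ uniformly from $\{1,\dots,p\}$, independently of the past.
2. Keep $y_i^{t+1}=y_i^t$ for $i\ne i_t$. For $i=i_t$, compute
$$
y_i^{t+1}=\operatorname*{argmin}_{v\in Y_i}\Big\{J_i(v)-\langle A_i(x^t+\theta_{t-1}d^t),v\rangle+\frac{\|v-y_i^t\|^2}{2\tau_t}\Big\}.\tag{2.1}
$$
3. Compute
$$
x^{t+1}=\operatorname*{argmin}_{u\in X}\Big\{\mathcal L(u,y^{t+1})+\frac{\|u-x^t\|^2}{2\eta_t}\Big\}.\tag{2.2}
$$

Return $\hat z^N=(\hat x^N,\hat y^N)=S^{-1}\sum_{t=1}^{N-1}q_tz^{t+1}$.

We assume that $X$ and $Y$ have diameters at most $\Omega_X>0$ and $\Omega_Y>0$. The starting point enters our bounds through

$$
\Delta:=\max_{y\in Y}\mathcal L(x^1,y)-\mathcal L(x^1,y^1).
$$

All expectations are finite averages over $(i_1,\dots,i_{N-1})$.

## 3. Convergence Analysis

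Accuracy is measured by the same function as in [5].

**Definition 3.1.** For $\hat z=(\hat x,\hat y)$ and $z=(x,y)$ in $X\times Y$, let

$$
Q(\hat z,z):=\mathcal L(\hat x,y)-\mathcal L(x,\hat y).
$$

This function is convex in $\hat z$. The only property of the subproblems that we use is the standard three-point inequality.

**Lemma 3.2.** *Let $\varphi$ be convex with strong convexity modulus $\mu\ge0$ on a convex set $U$, and let $\lambda>0$. If $u^+$ minimizes $\varphi+\|\cdot-c\|^2/(2\lambda)$ over $U$, then for all $u\in U$,*

$$
\varphi(u^+)-\varphi(u)+\frac\mu2\|u^+-u\|^2\le\frac{\|c-u\|^2-\|u^+-u\|^2-\|u^+-c\|^2}{2\lambda}.
$$

*Proof.* The minimized function is strongly convex with modulus $\mu+1/\lambda$. Its value at $u$ therefore exceeds its minimum by at least $\frac12(\mu+1/\lambda)\|u-u^+\|^2$. ∎

In this section we take $\mu=0$. Fix $y\in Y$ and put

$$
R_i(u,v):=J_i(v)-J_i(y_i)-\langle A_iu,v-y_i\rangle,
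$$

$$
r_t:=\sum_{i=1}^pR_i(x^t,y_i^t),\qquad s_t:=\sum_{i=1}^pR_i(x^{t-1},y_i^t),\qquad e_t:=\tfrac12\|y^t-y\|^2.
$$

Thus $r_t=\mathcal L(x^t,y)-\mathcal L(x^t,y^t)$ is the regret of $y^t$ against $y$, and $s_t$ is the same regret before the primal move. Since $s_t-r_t=\langle Ad^t,y^t-y\rangle$, for all $\tau>0$ and $\theta\in\mathbb R$ we have

$$
\frac{\|y^t+\tau\theta Ad^t-y\|^2}{2\tau}=\frac{e_t}{\tau}+\theta(s_t-r_t)+\frac{\tau\theta^2}{2}\|Ad^t\|^2.\tag{3.1}
$$

This identity yields the basic recursion.

**Proposition 3.3.** *Let $1\le t\le N-1$, $\tau=\tau_t$ and $\theta=\theta_{t-1}$. Then*

$$
\mathbb E\Big[s_{t+1}+\frac{e_{t+1}}\tau\Big]\le\mathbb E\Big[\frac{e_t}\tau+\frac{p-1}p\,r_t+\frac\theta p(s_t-r_t)+\frac{\tau\theta^2}{2p}\|Ad^t\|^2\Big].\tag{3.2}
$$

*Proof.* Let $c=y^t+\tau\theta Ad^t$. Up to an additive constant, the objective in (2.1) is $R_i(x^t,v)+\|v-c_i\|^2/(2\tau)$. Apply Lemma 3.2 to the sampled block, using $R_i(x^t,y_i)=0$ and dropping the last square. The other blocks do not move, so

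$$
R_i(x^t,y_i^{t+1})+\frac{\|y_i^{t+1}-y_i\|^2}{2\tau}\le
\begin{cases}
\dfrac{\|c_i-y_i\|^2}{2\tau},& i=i_t,\\[2ex]
R_i(x^t,y_i^t)+\dfrac{\|y_i^t-y_i\|^2}{2\tau},& i\ne i_t.
\end{cases}\tag{3.3}
$$

Both expressions on the right are determined before $i_t$ is drawn, and the first case has probability $1/p$. Taking expectations and summing over $i$ gives

$$
\mathbb E\Big[s_{t+1}+\frac{e_{t+1}}\tau\Big]\le\mathbb E\Big[\frac1p\cdot\frac{\|c-y\|^2}{2\tau}+\frac{p-1}p\Big(r_t+\frac{e_t}\tau\Big)\Big].
$$

Now substitute (3.1). ∎

The main theorem follows by summation.

**Theorem 3.4.** *Suppose that, for $1\le t\le N-2$,*

$$
\theta_t\gamma_{t+1}=p\gamma_t,\qquad q_t=\gamma_t-\frac{p-1}p\gamma_{t+1},\qquad a_t\ge\gamma_{t+1}\tau_{t+1}\theta_t^2\frac{\|A\|^2}p,\tag{3.4}
$$

*and that*

$$
q_{N-1}=\gamma_{N-1},\qquad a_{N-1}\ge\gamma_{N-1}\tau_{N-1}\|A\|^2.\tag{3.5}
$$

*Let each of $(a_t)_{t=1}^{N-1}$ and $(b_t)_{t=1}^{N-1}$ be monotone, and denote their maxima by $\bar a$ and $\bar b$. Then for every $y\in Y$,*

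$$
\mathbb E\Big[\max_{x\in X}Q(\hat z^N,(x,y))\Big]\le\frac1S\Big[\frac{\bar a}2\Omega_X^2+\frac{\bar b}2\Omega_Y^2+\frac{p-1}p\gamma_1\Delta\Big].\tag{3.6}
$$

*Proof.* Let $z=(x,y)$ and $w_t:=q_tr_{t+1}-\frac{a_t}2\|d^{t+1}\|^2$. All sums run over $1\le t\le N-1$. Since

$$
Q(z^{t+1},z)=r_{t+1}+\mathcal L(x^{t+1},y^{t+1})-\mathcal L(x,y^{t+1}),
$$

Lemma 3.2 applied to (2.2) gives

$$
q_tQ(z^{t+1},z)\le w_t+\frac{a_t}2\big(\|x^t-x\|^2-\|x^{t+1}-x\|^2\big).
$$

Summing and using convexity, we obtain, for every outcome and every $x\in X$,

$$
S\,Q(\hat z^N,z)\le\sum_tw_t+\frac12\sum_t(a_t-a_{t-1})\|x^t-x\|^2.\tag{3.7}
$$

To bound $\sum_tw_t$, multiply (3.2) by $\gamma_t$. For $t=1$ we have $\theta_0=0$, so

$$
0\le\mathbb E\Big[\frac{p-1}p\gamma_1r_1-\gamma_1s_2+b_1(e_1-e_2)\Big].
$$

For $2\le t\le N-1$, condition (3.4) turns the terms in $s_t$ and $r_t$ into $\gamma_{t-1}s_t-q_{t-1}r_t$, and bounds the last term by $\frac{a_{t-1}}2\|d^t\|^2$. Hence

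$$
\mathbb E[w_{t-1}]\le\mathbb E\big[\gamma_{t-1}s_t-\gamma_ts_{t+1}+b_t(e_t-e_{t+1})\big].
$$

Finally, the square (3.1) with $t=N$, $\tau=\tau_{N-1}$ and $\theta=1$ is nonnegative. Multiplying it by $\gamma_{N-1}$ and using (3.5) gives

$$
w_{N-1}\le\gamma_{N-1}s_N+b_{N-1}e_N.
$$

When these inequalities are added in expectation, every $s_t$ cancels:

$$
\mathbb E\sum_tw_t\le\frac{p-1}p\gamma_1r_1+\sum_t(b_t-b_{t-1})\,\mathbb E[e_t].\tag{3.8}
$$

By monotonicity and $a_0=b_0=0$, the positive increments of the two sequences sum to $\bar a$ and $\bar b$. The last terms of (3.7) and (3.8) are therefore at most $\bar a\Omega_X^2/2$ and $\bar b\Omega_Y^2/2$. Since $w_t$ does not depend on $x$ and $r_1\le\Delta$, we obtain (3.6). ∎

**Recovering the theorem of Dang and Lan.** Theorem 3.4 of [5] assumes (3.4) and (3.5), with $L^2:=\max_i\|A_i\|^2$ in place of $\|A\|^2/p$ in (3.4). This implies our condition, because $\|A\|^2\le pL^2$. It also assumes that $a_t$ and $b_t$ are nondecreasing, that $y^1$ minimizes $J$, and that $\|x\|\le M$ on $X$. Then

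$$
\Delta=\max_{y\in Y}\{J(y^1)-J(y)+\langle Ax^1,y-y^1\rangle\}\le\|A\|M\Omega_Y.
$$

Scaling all $\gamma_t$ and $q_t$ by a common factor changes neither the algorithm nor the hypotheses, so normalize $\gamma_1=1$. Then (3.6) gives their bound: for all $z\in X\times Y$,

$$
\mathbb E[Q(\hat z^N,z)]\le\frac1S\Big[\frac{q_{N-1}}{2\eta_{N-1}}\Omega_X^2+\frac{\gamma_{N-1}}{2\tau_{N-1}}\Omega_Y^2+2\|A\|M\Omega_Y\Big].\tag{3.9}
$$

Their further hypothesis $\gamma_1=\gamma_{N-1}$ is not needed. The revised result [6, Theorem 3(a)] is, in our notation, the case of (3.6) with $\gamma_t\equiv1$, $\Delta=0$, and $a_t,b_t$ nonincreasing.

Two normalizations in (3.9) correct slips in the constants of [5], and the bound is false without them.

- *The constants $\Omega$ must bound the diameters*, as they do in [6]. In [5], $\Omega^2$ bounds half the squared diameter. With that convention, (3.6) gives (3.9) with the first two terms doubled. To see that the undoubled bound fails, take $p=1$, $A=0$, $Y=\{0\}$, $X=[0,3]$, $G(x)=x$, $x^1=3$, $N=3$, and all parameters equal to $1$. Then $S\,Q(\hat z^3,0)=3$, while the bracket tends to $9/4$ as $\Omega_Y\to0$.
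- *The scale of $\gamma_1$ must be fixed*, as it is in [5, Corollary 3.5]. Take $p=N=2$, $X=\{M\}$ with $M>1$, $Y=[0,1]^2$, $G=0$, $A=[1;1]$ and $J(y)=y_1+y_2$. One block stays at $0$, so $Q\ge M-1$ at $y=(1,1)$. For fixed stepsizes, the right side of (3.9) is $O(1)+4M/\gamma_1$, which is smaller when $\gamma_1=8$ and $M$ is large.

The stepsizes of [6, Corollary 4] make the rate explicit.

**Corollary 3.5.** *Let $A\neq0$. Take $\gamma_t=1$ and $\theta_t=p$ for all $t\ge1$, $q_t=1/p$ for $t\le N-2$, $q_{N-1}=1$, and*

$$
\tau_t=\frac{\Omega_Y}{\sqrt p\,\|A\|\Omega_X},\qquad\eta_t=\frac{q_t\Omega_X}{\sqrt p\,\|A\|\Omega_Y}.
$$

*Then for all $z\in X\times Y$,*

$$
\mathbb E[Q(\hat z^N,z)]\le\frac{p^{3/2}\|A\|\Omega_X\Omega_Y+(p-1)\Delta}{N+p-2}.
$$

*Proof.* The sequences $a_t$ and $b_t$ are constant with product $p\|A\|^2$, so (3.4) and (3.5) hold. Substitute $S=(N+p-2)/p$ and $\bar a\Omega_X^2=\bar b\Omega_Y^2=\sqrt p\,\|A\|\Omega_X\Omega_Y$ into (3.6). ∎

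The perturbed gap estimates [5, Corollary 3.6] and [6, Theorem 3(b)] follow directly from the statement of Theorem 3.4.

**Corollary 3.6.** *Under the hypotheses of Theorem 3.4, let $\sigma(y):=\langle A(\mathbb E\hat x^N-\hat x^N),y\rangle$. Then $\mathbb E[\sigma(y)]=0$ for each $y$, and $\mathbb E\max_{z\in X\times Y}\{Q(\hat z^N,z)+\sigma(y)\}$ is at most the right side of (3.6).*

*Proof.* The first claim is immediate. The part of $Q(\hat z^N,z)+\sigma(y)$ that depends on $y$ is $\langle A\,\mathbb E\hat x^N,y\rangle-J(y)$, which has a nonrandom maximizer $y^\circ\in Y$. Apply (3.6) at $y^\circ$. ∎

Boundedness was not used in (3.7) or (3.8). If $a_t\equiv a$ and $b_t\equiv b$, then even for unbounded sets they give

$$
S\,\mathbb E[Q(\hat z^N,z)]\le\frac a2\|x^1-x\|^2+\frac b2\|y^1-y\|^2+\frac{p-1}p\gamma_1r_1.
$$

We do not pursue the separate Monteiro–Svaiter criterion used for such sets in [5, Theorem 3.8].

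## 4. Convergence analysis under strong convexity

Now let each $J_i$ be strongly convex with modulus $1$. The proof above applies once a single term is added to $R_i$.

**Theorem 4.1.** *In Theorem 3.4, replace the monotonicity of $(b_t)$ by*

$$
b_{t+1}\le b_t+q_t,\qquad1\le t\le N-2.\tag{4.1}
$$

*Then for every $y\in Y$,*

$$
\mathbb E\Big[\max_{x\in X}Q(\hat z^N,(x,y))\Big]\le\frac1S\Big[\frac{\bar a}2\Omega_X^2+\frac{b_1+\gamma_1}2\Omega_Y^2+\gamma_1\Delta\Big].
$$

*Proof.* Add $\frac12\|v-y_i\|^2$ to $R_i(u,v)$, and define $r_t,s_t,w_t$ accordingly. The difference $s_t-r_t$ is unchanged, so (3.1) still holds. Lemma 3.2 with $\mu=1$, applied to the old $R_i$, gives (3.3) for the new one. Hence (3.2) and (3.8) remain valid, now with $r_1\le\Delta+\Omega_Y^2/2$.

Since $r_{t+1}$ has increased by $e_{t+1}$, we may subtract $\sum_tq_te_{t+1}$ from the right side of (3.7). By (4.1), this absorbs every term with $t\ge2$ in the last sum of (3.8). The remaining term is $b_1e_1\le b_1\Omega_Y^2/2$. ∎

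Condition (4.1) also appears, in other notation, in [13]. Theorem 4.3 of [5] is stated under a more permissive condition, which credits strong convexity to all blocks although only one is updated. We make no claim under that condition, since (4.1) already gives the accelerated rate.

**Corollary 4.2.** *Let $A\ne0$ and $\gamma_t=t+2p$. Define $\theta_t$ and $q_t$ by the equalities in (3.4) and (3.5), and take $\tau_t=4p/\gamma_t$ and $\eta_t=q_t/(4p^2\|A\|^2)$. Then for all $z\in X\times Y$,*

$$
\mathbb E[Q(\hat z^N,z)]\le\frac{4p^3\|A\|^2\Omega_X^2+6p^2(\Omega_Y^2+\Delta)}{N^2}.
$$

*Proof.* We have $a_t=4p^2\|A\|^2$, $\gamma_t\tau_t=4p$ and $\theta_t\le p$, so (3.4) and (3.5) hold. For $t\le N-2$,

$$
b_{t+1}-b_t=\frac{2t+4p+1}{4p}\le\frac{t+p+1}p=q_t,
$$

which is (4.1). Moreover, $S\ge\sum_{t=1}^{N-1}(t+2)/p\ge N^2/(2p)$ and $b_1\le\gamma_1\le3p$. Apply Theorem 4.1. ∎

## 5. Conclusions

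Once the extrapolation is placed in the proximal center, the $O(1/N)$ theorem of Dang and Lan reduces to the two-case estimate (3.3), the square (3.1), and a telescoping sum. One argument covers the original and revised versions of the theorem and their perturbed gap estimates. With one added term, it also gives the $O(1/N^2)$ rate for strongly convex $J$.

## References

[1] A. Alacaoglu, O. Fercoq and V. Cevher. On the convergence of stochastic primal-dual hybrid gradient. arXiv:1911.00799, 2019.

[2] A. Chambolle, M. J. Ehrhardt, P. Richtárik and C.-B. Schönlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. arXiv:1706.04957, 2017.

[3] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 40(1):120–145, 2011.

[4] L. Condat and P. Richtárik. A simple linear convergence analysis of the Point-SAGA algorithm. arXiv:2405.19951, 2024.

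[5] C. D. Dang and G. Lan. Randomized first-order methods for saddle point optimization. Original version, arXiv:1409.8625, 2014.

[6] C. D. Dang and G. Lan. Randomized first-order methods for saddle point optimization. Revised version, arXiv:1409.8625.

[7] A. Defazio. A simple practical accelerated method for finite sums. *Advances in Neural Information Processing Systems*, 2016.

[8] X. Gao, Y. Xu and S. Zhang. Randomized primal-dual proximal block coordinate updates. arXiv:1605.05969, 2016.

[9] A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *Advances in Neural Information Processing Systems*, 2013.

[10] P. Richtárik and M. Takáč. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Mathematical Programming*, 144:1–38, 2014.

[11] V. Syrgkanis, A. Agarwal, H. Luo and R. E. Schapire. Fast convergence of regularized learning in games. *Advances in Neural Information Processing Systems*, 2015.

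[12] Y. Xiao and H. Liu. On the convergence of doubly stochastic primal-dual hybrid gradient method. arXiv:2605.17883, 2026.

[13] E. Yazdandoost Hamedani, A. Jalilzadeh, N. S. Aybat and U. V. Shanbhag. Iteration complexity of randomized primal-dual methods for convex-concave saddle point problems. arXiv:1806.04118, 2018.

[14] Y. Zhang and L. Xiao. Stochastic primal-dual coordinate method for regularized empirical risk minimization. arXiv:1409.3257, 2014.
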